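# Thompson Sampling Achieves $\tilde O(\sqrt T)$ Regret in LQG Control Without Forced Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson Sampling (TS) for the adaptive control of an unknown linear-quadratic-Gaussian (LQG) system whose state is hidden. We prove that TS attains the optimal $\tilde O(\sqrt T)$ frequentist regret on every stabilizable and detectable system with nondegenerate noise and costs. The algorithm, **TS** for **O**utput **F**eedback (TSOF), samples from the posterior of a linear regression on past inputs and outputs. It injects no exploration noise and does not need to inflate the posterior. It is given neither a stabilizing controller nor the order of the system, and no excitation condition is assumed. The regret is polynomial in the numbers of inputs and outputs and does not involve the state dimension. This answers both questions left open by Kargin et al. (2022). The proof does not use optimism. It shows that if the controllers drawn by TS typically reveal little about the system, then they are already nearly optimal for it.

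## 1 Introduction

An adaptive controller has to learn a system while paying for its own mistakes. For the linear quadratic regulator (LQR), where the state is observed, the best possible regret after $T$ steps is of order $\sqrt T$ (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Most physical systems are seen only through noisy sensors, and the basic model for them is LQG control. Regret of order $\sqrt T$ is unavoidable there too (Ziemann and Sandberg, 2022); see Liu (2026) for recent work on minimax rates. The methods that attain this rate need substantial help.

**Explicit exploration and its limits:** Simchowitz et al. (2020) and Athrey et al. (2023) obtain $\tilde O(\sqrt T)$ regret under partial observation by adding a tuned amount of noise to the input. They need a stable plant or a known stabilizing controller. Chen and Hazan (2021) and Lale et al. (2022) remove that need, but they observe the state.

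**Optimism and persistent excitation:** Lale et al. (2020, 2021) learn in closed loop after a warm-up with random inputs. Their plant is stable, minimal and of known order, and their best rates assume that the controller excites it persistently. This assumption removes a central difficulty of adaptive control. Under fixed feedback, different systems can produce the same data and yet call for different controllers (Polderman, 1986).

**Thompson Sampling and its open questions:** TS draws a model from a posterior and applies the optimal controller of that model. Abeille and Lazaric (2018) proved $\tilde O(\sqrt T)$ regret for scalar LQRs. Kargin et al. (2022) reached multidimensional LQRs with an inflated posterior and, in general, about $\sqrt T$ steps of injected noise. Their bound is exponential in the dimension unless the optimal closed-loop matrix is nonsingular. They asked whether TS is optimal under partial observation, and whether it has polynomial dimension dependence on all LQRs. The closest work on the first question is Kargin et al. (2023), which proves $\tilde O(\sqrt T)$ regret for a TS method. As far as we know, it keeps the stability, warm-up and excitation assumptions of Lale et al. (2021).

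### Contributions

**1)** We prove that TS has $\tilde O(\sqrt T)$ regret in LQG control without any of these aids (Table 1). The plant may be unstable, nonminimal and of unknown order. Every stabilizable LQR is a special case, so the second question is answered as well.

**2)** We give an analysis of TS that never asks for an optimistic sample. It covers the posterior at its natural scale as well as an inflated one.

*Table 1: Guarantees of $\tilde O(\sqrt T)$ regret. † = scalar systems.*

| Work | Method | Observes | Stable plant or known stabilizer | Injected noise |
|---|---|---|---|---|
| Abeille and Lazaric (2018)† | TS | State | Not required | No |
| Kargin et al. (2022) | TS | State | Not required | Yes |
| Simchowitz et al. (2020) | Gradient | Output | Required | Yes |
| Lale et al. (2021) | Optimism | Output | Required | Yes |
| Kargin et al. (2023) | TS | Output | Required | Yes |
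| **This work** | TS | Output | Not required | No |

The argument has three steps. First, if the controllers of two sampled models are both uninformative, each is nearly optimal for the other model. Second, near-optimality of a fixed uninformative controller is certified by an *affine* function of the model. Third, an affine function that is small on a quarter of a Gaussian is small on the whole confidence ellipsoid, and so at the true system.

## 2 Preliminaries

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For $V\succ0$, we write $\|x\|_V^2=x^\top Vx$ for vectors and $\|\Delta\|_V=\|\Delta V^{1/2}\|_F$ for matrices.

A matrix sequence $F=(F_j)_{j\ge0}$ is identified with the series $\sum_jF_jz^j$, so products are convolutions. Put $\|F\|_1=\sum_j\|F_j\|$ and $\|F\|_2^2=\sum_j\|F_j\|_F^2$, with inner product $\langle\cdot,\cdot\rangle$. The adjoint of $Y\mapsto FY$ is given by $(F^\dagger Y)_t=\sum_jF_j^\top Y_{t+j}$. By Young's inequality, both $\|FY\|_2$ and $\|F^\dagger Y\|_2$ are at most $\min(\|F\|_1\|Y\|_2,\|F\|_2\|Y\|_1)$. The letter $C$ denotes universal constants that may change between occurrences.

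### 2.1 Setting

The system is
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad y_t=C_*x_t+v_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and $y_t\in\mathbb R^m$. It is stabilizable and detectable. The noises are independent, i.i.d. centered Gaussian sequences with positive definite covariances. We also allow the LQR, where $C_*=I$ and $v_t=0$. The controller sees $y_t$ and then chooses $u_t$.

The cost is $y_t^\top Qy_t+u_t^\top Ru_t$ with known $Q,R\succ0$. After rescaling $y$ and $u$, it equals $\|s_t\|^2$, where
$$s_t=(y_t,u_t)\in\mathbb R^p,\qquad p=m+d.$$

We start the Kalman filter in steady state, so $x_0$ is centered Gaussian with the stationary error covariance. Let $F_*$ be the predictor gain, for which $A_*-F_*C_*$ is stable, and put $s_t=0$ for $t<0$. Under every policy,
$$y_t=\sum_{j\ge1}G_js_{t-j}+e_t,\qquad G_j=C_*(A_*-F_*C_*)^{j-1}[F_*\ \ B_*].\tag{1}$$
Each innovation $e_t\sim\mathcal N(0,\Sigma)$ is independent of the observed past, and $\Sigma\succ0$. The optimal controller is linear and stabilizing. It produces $s=X_{\rm opt}e$ for a geometrically decaying sequence $X_{\rm opt}$, and the optimal average cost is $J_*=\|X_{\rm opt}\Sigma^{1/2}\|_2^2$.

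**Assumption 1.** The learner knows $\kappa\ge2$ such that
$$\|G_j\|\le\kappa e^{-j/\kappa}\ \ (j\ge1),\qquad \|X_{\rm opt}\|_1\le\kappa,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I.$$

Every system above satisfies these bounds for all large $\kappa$. Corollary 4 removes the need to know $\kappa$.

### 2.2 Finite-Time Adaptive Control Problem

The matrices, the noise covariances and $n$ are unknown. The regret is $R_T=\sum_{t<T}(\|s_t\|^2-J_*)$. Fix $\delta\in(0,1/6)$ and set
$$L=\kappa p\log(T/\delta),\qquad H=\lceil4\kappa\log T\rceil,\qquad \tau=\lceil\sqrt T\rceil,\qquad \bar J=4m\kappa^2.$$
We write $a\lesssim b$ for $a\le L^Cb$.

### 2.3 Learning the Predictor

A *model* is a matrix $\theta=[\theta_1\cdots\theta_H]\in\mathbb R^{m\times pH}$. Let $\phi_t=(s_t,\dots,s_{t-H+1})$ and $\theta_*=[G_1\cdots G_H]$. By (1),
$$y_{t+1}=\theta_*\phi_t+e_{t+1}+\zeta_{t+1},\qquad \|\zeta_{t+1}\|\le\kappa^2T^{-4}\max_{l\le t}\|s_l\|.\tag{2}$$

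Give the entries of $\theta_j$ independent $\mathcal N(0,e^{-j/\kappa})$ priors, and use a Gaussian likelihood with nominal covariance $\sigma^2I$. Such decaying priors are standard in system identification (Chen et al., 2012). With $V_0=\operatorname{diag}(e^{j/\kappa}I_p)_{j=1}^H$, define
$$V_t=V_0+\sigma^{-2}\sum_{l<t}\phi_l\phi_l^\top,\qquad \hat\theta_t=\sigma^{-2}\Big(\sum_{l<t}y_{l+1}\phi_l^\top\Big)V_t^{-1}.$$
The posterior $\gamma_t$ is the law of $\hat\theta_t+\eta V_t^{-1/2}$, where $\eta$ has independent standard normal entries.

### 2.4 Optimal Control of a Model

The dynamics of a model read $M_\theta s=e$, where $M_\theta=[I\ \ 0]-\sum_{j=1}^H\theta_jz^j$. A *response for $\theta$* is a sequence $X$ of $p\times m$ matrices with $\|X\|_2<\infty$ and $M_\theta X=I$. Describing controllers by their responses follows system level synthesis (Wang et al., 2019).

Let $J(\theta)$ be the least $\|X\|_2^2$ over responses, or $\infty$ if there is none. The minimizer $X_\theta$ is orthogonal to $\ker M_\theta$. Hence, for every response $Y$ and every $m\times m$ matrix $U$,
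$$\|YU\|_2^2=\|X_\theta U\|_2^2+\|(Y-X_\theta)U\|_2^2.\tag{3}$$
In particular, $X_\theta$ is optimal for every innovation covariance.

Approximate responses can be corrected. If $M_\theta X=I-E$ with $\|E\|_1\le\varepsilon\le1/2$, then $Y=X(I-E)^{-1}$ is a response for $\theta$, and the Neumann series gives
$$\|Y\|_2\le\|X\|_2/(1-\varepsilon),\qquad \|Y-X\|_2\le2\varepsilon\|X\|_2.\tag{4}$$

To compute $X_\theta$, let $\xi_t=(y_t,s_{t-1},\dots,s_{t-H+1})$, which is $\phi_t$ without $u_t$. The model becomes $\xi_{t+1}=A_\theta\xi_t+B_\theta u_t+\iota e_{t+1}$, where $\iota$ embeds $\mathbb R^m$ as the first block.

**Lemma 2 (Riccati form).** *$J(\theta)$ is finite exactly when $(A_\theta,B_\theta)$ is stabilizable. In that case, let $P(\theta)$ and $K(\theta)$ be the Riccati solution and optimal gain for the cost $\|\xi\|^2+\|u\|^2$. The feedback $u_t=K(\theta)\xi_t$ has response $X_\theta$. Moreover, $J(\theta)=\operatorname{tr}(\iota^\top P(\theta)\iota)/H$ and*
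$$I\preceq P(\theta)\preceq H\big(1+J(\theta)(1+H\|\theta\|)^2\big)I.$$

The proof is in Appendix A.

## 3 TSOF Framework

**Sampling.** Let $\mathcal S=\{\theta:J(\theta)\le\bar J\}$, and let $\mu_t$ be $\gamma_t$ conditioned on $\mathcal S$. This is the posterior of the regression model when the prior is conditioned on $\mathcal S$. As in Abeille and Lazaric (2018) and Kargin et al. (2022), we sample it by rejection. Each proposal costs one Riccati equation.

**Resampling.** A new model is drawn every $\tau$ steps. A sampled controller may destabilize the plant, so TSOF also redraws after a large prediction error. This is in the spirit of unfalsified control (Safonov and Tsao, 1997).

> **Algorithm 1: TSOF**
>
> **Input:** $T,\delta,\kappa,\sigma$. For $t=0,\dots,T-1$:
>
> 1. Observe $y_t$. If $t\ge1$, raise an *alarm* when the current model $\theta$ satisfies
> $$\|y_t-\theta\phi_{t-1}\|>2L+\frac{\|\xi_{t-1}\|}{4\|P(\theta)\|^{3/2}}.$$
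> 2. If $\tau$ divides $t$ or there is an alarm, draw $\theta\sim\mu_t$.
> 3. Apply $u_t=K(\theta)\xi_t$.

Every input, from the first step on, is the optimal input of a posterior sample.

## 4 Theoretical Analysis

**Theorem 3 (Regret of TSOF).** *There are universal constants $C,C_0$ with the following property. Suppose Assumption 1 holds, $\sigma\in[1/L,L]$, and*
$$\log T\ge C_0\,\kappa p\log^3L.\tag{5}$$
*Then, with probability at least $1-6\delta$,*
$$R_T\le\big(\kappa(m+d)\log(T/\delta)\big)^C\sqrt T.$$
*On the same event, all but $L^C$ draws have acceptance probability at least $1-\delta/T$. If $\sigma=L$, every draw has acceptance probability at least $\exp(-(\kappa p)^C)$.*

When $\Sigma=\sigma^2I$, the posterior is not inflated at all. For $\delta\ge1/T$, condition (5) holds once $\log T\ge C\kappa p\log^3(\kappa p)$. This threshold is exponential in the dimension, in line with the start-up lower bound of Chen and Hazan (2021).

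**Corollary 4.** *(a) Run TSOF with $\kappa=\sqrt{\log T}$, $\delta=1/T$ and $\sigma=1$. On every system of Section 2.1 and for all sufficiently large $T$, we have $R_T\le(p\log T)^C\sqrt T$ with probability at least $1-6/T$.*

*(b) On the stabilizable LQRs of Kargin et al. (2022), TSOF has regret $\tilde O(\operatorname{poly}(n,d)\sqrt T)$ for large $T$, whether or not the optimal closed loop is singular.*

*Proof.* In (a), Assumption 1 and (5) both hold for large $T$. In (b), we have $m=n$, $G_1=[A_*\ B_*]$ and $G_j=0$ for $j>1$. With $K_*$ the optimal gain, $X_{{\rm opt},j}=\binom I{K_*}(A_*+B_*K_*)^j$. So $\kappa$ is polynomial in their norm, stability, noise and cost parameters. ∎

### 4.1 Prior Analyses of TS and Their Obstacles

Abeille and Lazaric (2018) and Kargin et al. (2022) show that a sample is optimistic, meaning $J(\theta)\le J(\theta_*)$, with constant probability. This cannot hold for every system. If $\theta_*=0$, then $J(\theta)\ge m=J(\theta_*)$, with equality only on a null set.

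Partial observation adds a second obstacle. Only $m$ noise coordinates drive the $pH$-dimensional regressor. Under a fixed controller the regressor stays in a proper subspace, so the posterior may remain wide in many directions. A Taylor expansion around $\theta_*$ is then unavailable.

Our argument needs neither optimism nor a narrow posterior. Comparing a sample with a second posterior sample goes back to Abeille and Lazaric (2018). In linear bandits with smooth, strongly convex action sets, Abeille et al. (2025) also analyze TS without optimism or inflation. The new ingredient here is the affine certificate of Section 5.

### 4.2 Details of the Analysis

We assume the hypotheses of Theorem 3 from now on. Condition (5) gives $T\ge L^{C_0}$ and $L\ge C_0$. No constant $C$ in the proofs depends on $C_0$, which is chosen last.

Let $\bar t$ be the first time at which $\|\phi_t\|>T$, or $T$ if there is no such time before $T$.

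**Lemma 5 (Posterior concentration).** *There is $\beta=L^C$ for which the following holds with probability at least $1-3\delta$, where $\mathcal E_t=\{\theta:\|\theta-\theta_*\|_{V_t}\le\beta\}$. We have $\|e_t\|\le L/2$ for all $t\le T$. For all $t\le\bar t$,*
$$\log\frac{\det V_t}{\det V_0}\lesssim1,\qquad \gamma_t(\mathcal S)\ge e^{-(\kappa p)^C-CL^2/\sigma^2},\qquad \gamma_t(\mathcal E_t)\ge1-\frac\delta T,$$
*and any model drawn at time $t$ lies in $\mathcal E_t$.*

For a stabilizable model, let $\Phi_\theta$ be its optimal response from $e$ to $\phi$. Thus $\Phi_{\theta,j}$ stacks $X_{\theta,j},\dots,X_{\theta,j-H+1}$. Writing $A_c=A_\theta+B_\theta K$, the Riccati equation says
$$\|A_c\xi\|_P^2=\|\xi\|_P^2-\|\xi\|^2-\|K\xi\|^2.\tag{6}$$
Since $V_t\succeq I$, models in $\mathcal E_t$ have $\|\theta\|\lesssim1$. By Lemma 2 and (6), there is $N=L^C$ such that every $\theta\in\mathcal E_t$ with $J(\theta)\le4\bar J$ satisfies
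$$4\|P\|\le N,\qquad \|A_c^j\|+\|KA_c^j\|+\|\Phi_{\theta,j}\|\lesssim e^{-j/N},\qquad \|M_\theta\|_1+\|X_\theta\|_1\lesssim1.\tag{7}$$

An *epoch* is the period during which one draw is used. The *blocks* are the intervals $[i\tau,(i+1)\tau)$, cut off at $T$. A full block is *quiet* if it is a single epoch.

**Lemma 6 (Bounded signals).** *On the event of Lemma 5, we have $\bar t=T$ and there are at most $L^C$ alarms. Every block has cost $\lesssim\sqrt T$. The first block, and every block after a quiet one, starts with $\|\xi\|\lesssim1$.*

We measure how informative a model's controller is by its *width*
$$W_t(\theta)=\|V_t^{-1/2}\Phi_\theta\|_1.$$
For a full block $i$, let $\theta^i$ be the model drawn at time $i\tau$, and let $\omega_i$ be a median of $W_{i\tau}$ under $\mu_{i\tau}$. Define
$$I_i=\sum_{t\in\text{block }i}\|\phi_t\|_{V_{i\tau}^{-1}}^2,\qquad a_i=\min(1,\tau\omega_i^2),\qquad b_i=\min\big(1,\tau W_{i\tau}(\theta^i)^2\big).$$

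**Lemma 7 (Total width).** *On the event of Lemma 5, outside a further event of probability $2\delta$,*
$$\sum_i\big(\min(1,I_i)+a_i+b_i\big)\lesssim1.$$

There are about $\sqrt T$ blocks, so a typical width is $\tilde O(T^{-1/2})$. Section 5 shows that the excess cost per step is at most *linear* in the width. These two facts give Theorem 3. Appendices B–D prove the lemmas, and Appendix E sums the regret.

## 5 Proof That Uninformative Samples Are Nearly Optimal

Fix a time $t$ and drop it from the notation.

**Theorem 8 (Width controls excess cost).** *Suppose $\gamma(\mathcal E)\ge3/4$. Let $\theta_0\in\mathcal E\cap\mathcal S$ and $0<\omega\le1/(4\beta)$ satisfy*
$$W(\theta_0)\le\omega,\qquad \mu\{W\le\omega\}\ge1/2.$$
*Then*
$$\|X_{\theta_0}-X_{\theta_*}\|_2^2\lesssim\omega,\qquad \|X_{\theta_0}\Sigma^{1/2}\|_2^2-J_*\lesssim\omega+1/T.$$

Throughout this section, $\varepsilon=2\beta\omega\le1/2$ and $X=X_{\theta_0}$.

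### 5.1 Transferring a Response Between Models

An uninformative controller behaves almost identically on all plausible models.

**Lemma 9 (Transfer).** *Let $\theta'\in\mathcal E\cap\mathcal S$ have $W(\theta')\le\omega$. Every $\theta\in\mathcal E$ has a response $Y$ with*
$$\|Y\|_2^2\le J(\theta')/(1-\varepsilon)^2,\qquad \|Y-X_{\theta'}\|_2\le2\varepsilon\sqrt{\bar J}.$$

*Proof.* We have $M_\theta X_{\theta'}=I-E$ with $E=z(\theta-\theta')\Phi_{\theta'}$. Also $\|E\|_1\le\|\theta-\theta'\|_V\,W(\theta')\le\varepsilon$. Apply (4). ∎

For $\theta\in\mathcal E$, let $Y_\theta$ be the response obtained from $\theta'=\theta_0$. It shows that $J\le4\bar J$ on $\mathcal E$. Hence (7) holds on the whole ellipsoid.

### 5.2 An Affine Certificate of Optimality

For any $Y$ with $\|Y\|_2<\infty$, the sequence $Y-X_\theta M_\theta Y$ lies in $\ker M_\theta$, so it is orthogonal to $X_\theta$. Therefore
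$$X_\theta=M_\theta^\dagger(X_\theta^\dagger X_\theta)\qquad(\theta\in\mathcal E).\tag{8}$$
Now fix the response at $X$ and let only the model vary:
$$g(\theta)=X-M_\theta^\dagger(X^\dagger X).$$
The map $g$ is affine on the space of all models, and $g(\theta_0)=0$ by (8). It plays the role of a policy gradient. The next lemma is a form of gradient dominance (Fazel et al., 2018).

**Lemma 10 (Certificate).** *For all $\theta\in\mathcal E$, we have $\|Y_\theta-X_\theta\|_2\le\|g(\theta)\|_2+2\varepsilon\sqrt{\bar J}$.*

*Proof.* The sequence $D=Y_\theta-X_\theta$ lies in $\ker M_\theta$. It is orthogonal to $X_\theta$ and to the range of $M_\theta^\dagger$. Thus
$$\|D\|_2^2=\langle D,Y_\theta\rangle=\langle D,Y_\theta-X\rangle+\langle D,g(\theta)\rangle.$$
Apply Cauchy–Schwarz and Lemma 9. ∎

### 5.3 Two Uninformative Samples Agree

**Lemma 11 (Agreement).** *Let $\theta\in\mathcal E$. If $\theta\notin\mathcal S$, or if $\theta\in\mathcal S$ and $W(\theta)\le\omega$, then $\|g(\theta)\|_2\lesssim\sqrt\omega$.*

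*Proof.* In both cases,
$$J(\theta)\ge(1-\varepsilon)^2J(\theta_0).$$
In the first case this follows from $J(\theta)>\bar J\ge J(\theta_0)$. In the second it follows by transferring $X_\theta$ to $\theta_0$ with Lemma 9. By (3),
$$\|Y_\theta-X_\theta\|_2^2=\|Y_\theta\|_2^2-J(\theta)\le\big((1-\varepsilon)^{-2}-(1-\varepsilon)^2\big)J(\theta_0)\le8\varepsilon\bar J.$$
So $D=X-X_\theta$ satisfies $\|D\|_2\lesssim\sqrt\omega$. Subtracting (8) from the definition of $g$ gives
$$g(\theta)=D-M_\theta^\dagger\big(X^\dagger D+D^\dagger X_\theta\big).$$
Young's inequality and (7) now give $\|g(\theta)\|_2\lesssim\|D\|_2$. ∎

### 5.4 Final Bound

*Proof of Theorem 8.* The models covered by Lemma 11 have $\gamma$-measure at least
$$\gamma(\mathcal S^c)+\tfrac12\gamma(\mathcal S)-\gamma(\mathcal E^c)\ge\tfrac14.$$
On them, $\|g\|_2\le q$ for some $q\lesssim\sqrt\omega$.

Fix a sequence $Y$ with $\|Y\|_2=1$. Since $g$ is affine and vanishes at $\theta_0$, there is a matrix $\Gamma$ such that
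$$\langle Y,g(\theta)\rangle=\operatorname{tr}\big(\Gamma^\top(\theta-\theta_0)V^{1/2}\big).$$
Under $\gamma$, this is a Gaussian variable with standard deviation $\|\Gamma\|_F$. Whatever its mean, it lies in $[-q,q]$ with probability at most $q/\|\Gamma\|_F$. Hence $\|\Gamma\|_F\le4q$. Evaluating at $\theta_*$ and maximizing over $Y$ gives
$$\|g(\theta_*)\|_2\le4q\,\|\theta_*-\theta_0\|_V\le4q\beta\lesssim\sqrt\omega.$$

Lemma 10 gives $\|Y_{\theta_*}-X_{\theta_*}\|_2^2\lesssim\omega$, and Lemma 9 gives $\|X-Y_{\theta_*}\|_2\lesssim\omega$. This proves the first claim. Using (3) with $U=\Sigma^{1/2}$, the same two bounds give
$$\|X\Sigma^{1/2}\|_2^2\le\|Y_{\theta_*}\Sigma^{1/2}\|_2^2+L^C\omega\le\|X_{\theta_*}\Sigma^{1/2}\|_2^2+L^C\omega.$$

It remains to account for truncation at lag $H$. By (1),
$$\|M_{\theta_*}X_{\rm opt}-I\|_1\le\kappa\sum_{j>H}\|G_j\|\le\kappa^3T^{-4}.\tag{9}$$
By (4), $\theta_*$ has a response within $L^CT^{-4}$ of $X_{\rm opt}$. Then (3) gives $\|X_{\theta_*}\Sigma^{1/2}\|_2^2\le J_*+1/T$. ∎

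This also explains why inflation is unnecessary. The true model may lie $\beta$ standard deviations from the posterior mean. That distance can cost an exponential factor in the probability of optimism, but here it costs only a power of $\beta$.

## 6 Conclusion and Future Directions

Posterior sampling supplies enough exploration to stabilize an unknown LQG system from its outputs and to control it with $\tilde O(\sqrt T)$ regret. Only the input–output behavior of the system enters the bound.

Two quantitative questions remain. We have not optimized the exponent in Theorem 3, and the sharp dependence on $m$, $d$ and $\kappa$ is open. Also, a polylogarithmic number of draws may need many proposals. For $\sigma=L$, the expected number per draw is bounded independently of $T$, but our bound is exponential in $\kappa$ and the dimension. We therefore do not claim polynomial running time in all parameters.

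# Appendix

Appendices A–D prove Lemmas 2, 5, 6 and 7. Appendix E proves Theorem 3. Appendix F states the standard facts (F1)–(F4) used along the way.

## A Riccati Form, Proof of Lemma 2

Start the noiseless model from $\xi_0$. Its trajectories $(s_t)_{t\ge0}$ are exactly the solutions of $M_\theta s=f$, where $f_0=y_0$ and $f_t=\sum_{j>t}\theta_js_{t-j}$ for $t\ge1$. We have $\|f\|_1\le(1+H\|\theta\|)\|\xi_0\|$. Also
$$\sum_{t\ge0}\big(\|\xi_t\|^2+\|u_t\|^2\big)=H\sum_{t\ge0}\|s_t\|^2+\sum_{j=1}^{H-1}(H-j)\|s_{-j}\|^2.$$

If $J(\theta)<\infty$, the trajectory $s=X_\theta f$ has $\|s\|_2^2\le J(\theta)\|f\|_1^2$. Every initial state therefore has finite cost. This gives stabilizability and the upper bound on $P$. The lower bound comes from the first stage cost. Conversely, any stabilizing gain generates a response.

For $\xi_0=\iota v$, the LQR problem is to minimize $H\|s\|_2^2$ subject to $M_\theta s=v$. Its unique solution is $X_\theta v$. This identifies the response of $K(\theta)$ and gives the trace formula. ∎

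## B Posterior Concentration, Proof of Lemma 5

**Noise.** By (F3) and a union bound, with probability at least $1-\delta$, every $t\le T$ has
$$\|e_t\|\le\sqrt\kappa\Big(\sqrt m+\sqrt{2\log((T+1)/\delta)}\Big)\le L/2.$$

**Estimation.** Let $t\le\bar t$. Then $\|\zeta_l\|\le T^{-2}$ for $l\le t$, and $V_t\preceq V_0+L^2T^3I$. Hence $\log(\det V_t/\det V_0)\le C\kappa p\log^2T$. By (2),
$$(\hat\theta_t-\theta_*)V_t=-\theta_*V_0+\sigma^{-2}\sum_{l<t}(e_{l+1}+\zeta_{l+1})\phi_l^\top.$$
Assumption 1 gives $\|\theta_*\|_{V_0}^2\le m\kappa^3$. The $\zeta$ terms contribute at most $\sigma^{-1}(\sum_l\|\zeta_l\|^2)^{1/2}\le1/\sigma$ to $\|\hat\theta_t-\theta_*\|_{V_t}$. Apply (F1) to each output coordinate, with regressors $\phi_l/\sigma$ and level $\delta/m$. With probability at least $1-\delta$, for all $t\le\bar t$,
$$\|\hat\theta_t-\theta_*\|_{V_t}\le\sqrt{m\kappa^3}+CL/\sigma.\tag{10}$$

**Mass of $\mathcal S$.** Let $\mathcal B=\{\Delta:\sum_j\|\Delta_j\|\le1/(4\kappa)\}$. For $\theta\in\theta_*+\mathcal B$, inequality (9) gives $\|M_\theta X_{\rm opt}-I\|_1\le1/2$. By (4), $J(\theta)\le4\|X_{\rm opt}\|_2^2\le\bar J$. Thus $\theta_*+\mathcal B\subset\mathcal S$, and (F2) gives
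$$\gamma_t(\mathcal S)\ge\exp\big(-\tfrac12\|\hat\theta_t-\theta_*\|_{V_t}^2\big)\,\gamma_0(\mathcal B).$$

Put $\alpha=1/(16\kappa^2p)$. A matrix $\Delta$ lies in $\mathcal B$ if every entry of each $\Delta_j$ has absolute value at most $\alpha e^{-j/(4\kappa)}$. Therefore
$$\gamma_0(\mathcal B)\ge\prod_{j\ge1}\mathbb P\big(|\mathcal N(0,1)|\le\alpha e^{j/(4\kappa)}\big)^{mp}\ge\exp\big(-C\kappa p^2\log^2(\kappa p)\big).$$
For the last step, each probability with $j\le4\kappa\log(1/\alpha)$ is at least $\alpha/3$, and the product of the others is at least $e^{-C\kappa}$. Together with (10), this gives the stated bound on $\gamma_t(\mathcal S)$.

**Samples.** By (F3), $\gamma_t\{\|\theta-\hat\theta_t\|_{V_t}>\sqrt{mpH}+x\}\le e^{-x^2/2}$. Under (10), we have $\log(1/\gamma_t(\mathcal S))\lesssim1$. So a suitable $\beta=L^C$ ensures
$$\gamma_t(\mathcal E_t^c)\le(\delta/T)\,\gamma_t(\mathcal S).$$
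Whether $t\le\bar t$ and whether (10) holds at time $t$ are both determined before the draw at $t$. When they hold, the draw leaves $\mathcal E_t$ with probability at most $\delta/T$. There are at most $T$ draws. ∎

## C Boundedness of Signals, Proof of Lemma 6

We work up to time $\min(\bar t,T-1)$, so every sampled model satisfies (7). Counting large prediction errors follows an idea of Abbasi-Yadkori and Szepesvári (2011). The decaying prior keeps the count from growing linearly in $H$.

**Within an epoch.** We have $\xi_{t+1}=A_c\xi_t+\iota(y_{t+1}-\theta\phi_t)$. If there is no alarm at $t+1$, then (6) gives
$$\|\xi_{t+1}\|_P\le\Big(1-\frac1{4\|P\|}\Big)\|\xi_t\|_P+2L\|P\|^{1/2}.$$
Also $\|\phi_t\|\le\|\xi_t\|_P$ by (6). Hence, for every $t$ in an epoch that starts at $t_0$,
$$\|\phi_t\|\lesssim1+e^{-(t-t_0)/N}\|\xi_{t_0}\|,\qquad \|\xi_{t+1}\|\lesssim1+\|\phi_t\|.\tag{11}$$
The second bound follows from (2) and holds even if there is an alarm.

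**Counting alarms.** Since $\|e_{t+1}+\zeta_{t+1}\|\le L$, an alarm at $t+1$ implies
$$\beta\|\phi_t\|_{V_{t_0}^{-1}}\ge\|(\theta_*-\theta)\phi_t\|\ge L+\frac{\|\xi_t\|}{4\|P\|^{3/2}}.$$
With $\rho=\beta N^2$, it follows that
$$\|\phi_t\|_{V_{t_0}^{-1}}\ge(1+\|\phi_t\|)/\rho.\tag{12}$$
Such an epoch multiplies $\det V$ by at least $1+(L\rho)^{-2}$. By Lemma 5, there are at most $L^C$ alarms.

Call an alarm *large* if $\|\phi_t\|\ge L\rho$, and *small* otherwise. Let $\psi_1,\dots,\psi_\nu$ be the unit vectors $\phi_t/\|\phi_t\|$ at the large alarms. Put $U_k=V_0+\rho^2\sum_{l<k}\psi_l\psi_l^\top$. The epoch that ends in the $k$th large alarm has $V_{t_0}\succeq U_k$. By (12), $\det U_{k+1}\ge2\det U_k$. If $\nu\ge1$, then
$$\nu\log2\le\log\frac{\det(V_0+\nu\rho^2I)}{\det V_0}\le p\sum_{j\ge1}\log\big(1+\nu\rho^2e^{-j/\kappa}\big)\le C\kappa p\log^2(\nu\rho^2).$$
Since $\nu\rho^2\lesssim1$, we obtain $\nu\le C\kappa p\log^2L$.

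**Across epochs.** Call an epoch a *reset* if it has length $\tau$ or ends in a small alarm. By (11), the epoch after a reset starts with $\|\xi\|\lesssim1$. For length $\tau$, this uses $\|\xi_{t_0}\|\le T$ and $Te^{-(\tau-1)/N}\le1$. Any other epoch multiplies $1+\|\xi\|$ by at most $L^C$.

A completed epoch that is not a reset either ends in a large alarm, or is shorter than $\tau$ and ends at a block boundary without an alarm. Two epochs of the latter kind cannot be consecutive. So at most $2\nu+1$ consecutive completed epochs fail to be resets. Since $\|\xi_0\|\le L$, condition (5) gives
$$\|\phi_t\|\le L^{C(\nu+1)}\le\exp(C\kappa p\log^3L)\le T^{1/4}.$$
This forces $\bar t=T$.

By (11), an epoch costs at most $L^C$ times its length, plus $L^C\sqrt T$. A block contains at most $L^C$ epochs, so its cost is $\lesssim\sqrt T$. Finally, a quiet block is a reset. ∎

## D Total Width, Proof of Lemma 7

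Block $i$ multiplies $\det V$ by at least $1+I_i/\sigma^2$. Lemma 5 therefore gives $\sum_i\min(1,I_i)\lesssim1$.

**The trajectory in a quiet block.** Fix $i$ and write $\theta=\theta^i$, $V=V_{i\tau}$, $W=W_{i\tau}(\theta)$ and $\Phi=\Phi_\theta$. Put $r_{t+1}=(\theta_*-\theta)\phi_t+\zeta_{t+1}$. If the block is quiet, then throughout it
$$\phi_t=h_t+\sum_{i\tau<l\le t}\Phi_{t-l}(e_l+r_l),\qquad \|r\|_2\le\beta\sqrt{I_i}+1/T.\tag{13}$$
Here $h$ is the free response of the sampled closed loop from $\xi_{i\tau}$, and sequence norms are taken over the block.

**Sampled widths.** Condition on the history through the draw at $i\tau$. Suppose $\theta\in\mathcal E_{i\tau}$ and $W\ge1/T$. By (7), there is $N_1=L^C$ with $\sum_{j\ge N_1}\|\Phi_j\|\le1/(2T)$. Since $V\succeq I$, some $j<N_1$ has $\|V^{-1/2}\Phi_j\|\ge W/(2N_1)$.

Whether or not the block is quiet, define the Gaussian sequence
$$\chi_t=V^{-1/2}\sum_{i\tau<l\le t}\Phi_{t-l}e_l$$
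on the block. It satisfies $\mathbb E\|\chi\|_2^2\ge(\tau-N_1)W^2/(4\kappa N_1^2)$, and $N_1\le\tau/2$. Its norm is $\sqrt\kappa\,W$-Lipschitz in the standardized innovations. The sequence $h$ is fixed by the conditioning. By (F2) and (F3), with probability at least $1-\delta/T$,
$$\|V^{-1/2}h+\chi\|_2\ge W\Big(\frac{\sqrt\tau}{3\sqrt\kappa N_1}-L\Big).$$
Take a union bound over the blocks.

If the block is quiet and $I_i\le1$, then (13) and Young's inequality give
$$\sqrt{I_i}\ge W\Big(\frac{\sqrt\tau}{3\sqrt\kappa N_1}-L-\beta-1\Big)\ge\frac{W\sqrt\tau}{6\sqrt\kappa N_1}.$$
Including the cases $W<1/T$ and $I_i>1$, every quiet block has $b_i\lesssim\min(1,I_i)+\tau/T^2$. At most $L^C$ blocks are not quiet. Hence $\sum_ib_i\lesssim1$.

**Median widths.** The value $a_i$ is fixed before the draw, and $b_i\ge a_i$ with conditional probability at least $1/2$. Thus
$$\mathbb E[e^{-b_i}\mid\text{history before the draw}]\le\tfrac12(1+e^{-a_i})\le e^{-a_i/4}.$$
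Apply Markov's inequality to $\exp\sum_i(a_i/4-b_i)$. With probability at least $1-\delta$, we get $\sum_ia_i\le4\sum_ib_i+4\log(1/\delta)$. ∎

## E Regret Analysis, Proof of Theorem 3

Work on the events of Lemmas 5 and 7. Call a full block $i$ *regular* if it is quiet, its predecessor (if any) is quiet, and $I_i,a_i,b_i<1$. By Lemmas 6 and 7, at most $L^C$ blocks are not regular, counting a final partial block. Their total regret is $\lesssim\sqrt T$.

For each full block, define
$$\tilde s_t=\sum_{i\tau<l\le t}X_{\theta^i,t-l}\,e_l,\qquad Z_i=\sum_{t\in\text{block }i}\|\tilde s_t\|^2,$$
and set $Z_i=0$ instead if $\theta^i\notin\mathcal E_{i\tau}$. Let $\bar Z_i$ be the mean of $Z_i$ given the history through the draw. Then $\bar Z_i\le\tau\|X_{\theta^i}\Sigma^{1/2}\|_2^2$ and $\bar Z_i\lesssim\tau$. The regret of a regular block splits as
$$\Big(\sum_{t\in\text{block }i}\|s_t\|^2-Z_i\Big)+(Z_i-\bar Z_i)+(\bar Z_i-\tau J_*).$$

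**Model mismatch.** By (13), $s-\tilde s$ is a free response plus $X_{\theta^i}r$. The free response has $\|\cdot\|_1$-norm $\lesssim1$, by Lemma 6 and (7). Also $\|\tilde s_t\|\lesssim1$ and $\|X_{\theta^i}r\|_2\lesssim\sqrt{I_i}+1/T$. Expanding the square bounds the first term by $L^C(1+\sqrt{\tau I_i})$. There are at most $T/\tau\le\sqrt T$ full blocks. By Cauchy–Schwarz and Lemma 7, these terms sum to $\lesssim\sqrt T$.

**Noise.** Given the history through the draw, $Z_i$ is a Gaussian quadratic form with at most $m\tau$ eigenvalues, each $\lesssim1$. Apply (F4) with $\lambda=T^{-1/2}$ block by block, and then Markov's inequality. With probability at least $1-\delta$, the sum of $Z_i-\bar Z_i$ over all full blocks is $\lesssim\sqrt T$. Removing the irregular blocks increases this sum by at most $L^C\tau$.

**Suboptimality of the samples.** In a regular block, take
$$\omega=\max\big(\omega_i,W_{i\tau}(\theta^i)\big)\le\sqrt{(a_i+b_i)/\tau}.$$
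This is at most $1/(4\beta)$ by (5), so Theorem 8 applies. It gives $\bar Z_i-\tau J_*\lesssim\sqrt{\tau(a_i+b_i)}+\tau/T$. By Cauchy–Schwarz and Lemma 7, these terms also sum to $\lesssim\sqrt T$.

The failure probabilities total $6\delta$. This proves the regret bound.

**Acceptance probabilities.** The claim for $\sigma=L$ is part of Lemma 5. For the other claim, all but $L^C$ draws start a regular block. By (4) and (9), $J(\theta_*)\le2m\kappa^2$. In a regular block, $\omega\le\tau^{-1/2}$, so Theorem 8 gives $J(\theta^i)\le3m\kappa^2$. Lemma 9 then gives $J\le4m\kappa^2$ on $\mathcal E_{i\tau}$. Thus $\mathcal E_{i\tau}\subset\mathcal S$, and $\gamma_{i\tau}(\mathcal S)\ge1-\delta/T$. ∎

## F Technical Theorems

**(F1) Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $f_l$ be adapted vectors, and let $\eta_{l+1}$ be conditionally centered Gaussian scalars with variance at most $\kappa$. Put $U_t=U_0+\sum_{l<t}f_lf_l^\top$ with $U_0\succ0$. With probability at least $1-\delta'$, for all $t$,
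$$\Big\|\sum_{l<t}\eta_{l+1}f_l\Big\|_{U_t^{-1}}^2\le\kappa\Big(\log\frac{\det U_t}{\det U_0}+2\log\frac1{\delta'}\Big).$$

**(F2) Symmetric convex sets** (Anderson, 1955). Let $\chi\sim\mathcal N(0,\Gamma)$, and let $\mathcal B$ be convex and symmetric about zero. Then $\mathbb P(h+\chi\in\mathcal B)\le\mathbb P(\chi\in\mathcal B)$ for every $h$. The latter probability is nonincreasing in $\Gamma$ in the semidefinite order. If $\Gamma\succ0$, averaging the shifted density at $x$ and $-x$ also gives
$$\mathbb P(h+\chi\in\mathcal B)\ge e^{-\|h\|^2_{\Gamma^{-1}}/2}\,\mathbb P(\chi\in\mathcal B).$$

**(F3) Gaussian concentration.** Let $f$ be an $\ell$-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}f\le\ell^2$. Each of the events $f-\mathbb Ef\ge\ell x$ and $f-\mathbb Ef\le-\ell x$ has probability at most $e^{-x^2/2}$ for $x\ge0$.

**(F4) Quadratic forms.** Let $Z=\sum_j\lambda_j\eta_j^2$, with independent standard normal $\eta_j$ and $\lambda_j\ge0$. For $0\le\lambda\le1/(4\max_j\lambda_j)$,
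$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le2\lambda^2\sum_j\lambda_j^2.$$
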